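# The Exact Composition Law of (ℓ,δ)-Diversity for Large I.I.D. Datasets with Common Equivalence Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Rameshwar and Tandon call a random dataset $(\ell,\delta)$-diverse if it is $\ell$-diverse with probability at least $1-\delta$. They give one mechanism for which the linkage of $t$ releases is $(\ell,t\delta)$-diverse. We determine how far this composition theorem can be improved in their setting, where records are i.i.d. and all data owners use the same sample-independent equivalence classes.

We first show that the theorem does not extend from the mechanism to the definition. With $K$ sensitive values, the worst-case failure probability after linkage tends to exactly
$$1-(1-\delta)^{t^{K-\ell+1}}$$
as the dataset size grows. We then find the exact limit when a smaller diversity is accepted after linkage. For two releases with $\ell\approx\alpha K$, $K\to\infty$, and any number of classes, the guaranteed diversity is $(\alpha^2+o(1))K$ if and only if $\alpha\ge1/3$. For $\alpha\le1/7$, even $2$-diversity can be lost.

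Finally, for every distribution and every choice of classes, we determine the best constant in a linear composition bound, up to a factor polynomial in $K$. When the sensitive attribute is independent of the quasi-identifiers and the number of classes grows, this gives the asymptotically least dataset size, by a water-filling formula.

## 1 Introduction

A data owner who publishes microdata usually merges quasi-identifiers into *equivalence classes* and reveals only the sensitive values found in each class. The release is $\ell$-diverse [11] if every class shows at least $\ell$ distinct values. This protection is fragile when a user appears in several releases. An adversary who knows that a patient visited two hospitals can intersect the two lists of diseases published for the patient's class. Such attacks were studied by Ganta, Kasiviswanathan and Smith [6], and Cohen [4] found composition failures in a deployed use of $k$-anonymity.

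Rameshwar and Tandon [14] proposed $(\ell,\delta)$-diversity as a response. In their mechanism, a central agency chooses classes that each contain $\ell$ sensitive values of probability at least $p$. The owners then collect enough i.i.d. records for these particular values to appear. A union bound shows that the linkage of $t$ such releases is $(\ell,t\delta)$-diverse [14, Thm. 4.5].

This result is modelled on the composition theorems of differential privacy (DP), but it differs from them in two respects. The DP theorems apply to *every* mechanism that satisfies the definition, and their optimal form is known, by the work of Kairouz, Oh and Viswanath [10]. We therefore ask what $(\ell,\delta)$-diversity by itself implies about a linkage, and how many records the guarantee $(\ell,t\delta)$ really needs.

In this work, we answer both questions for i.i.d. records and common, sample-independent classes. Let $K$ be the number of sensitive values and let $d=K-\ell+1$. A single release fails only if one of its classes lacks $d$ values. After linkage, each of these values can be removed by any of the $t$ releases, which suggests a loss of $t^d$ rather than $t$. We prove that for large datasets, the worst-case failure probability tends to exactly $1-(1-\delta)^{t^d}$ (Theorem 3.1). Thus, the definition protects against about $\delta^{-1/d}$ releases, rather than $1/\delta$. If small datasets are also allowed, the loss need not even be linear in $\delta$ (Proposition 3.4).

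We then study two remedies. The first is to accept a smaller diversity after linkage, for which we find the exact large-dataset trade-off (Theorem 4.1) and its limit for large alphabets (Corollary 4.3). The second is to collect more records. Here we characterize, up to factors polynomial in $K$, when linear composition holds (Theorem 4.4). For product distributions and many classes, the least dataset size then solves a water-filling equation (Corollary 4.5). The dataset size in [14] corresponds to keeping only the first term of this equation.

We mention the origins of our tools. The main one is a reverse form of a classical reliability inequality of Birnbaum, Esary and Marshall [2], a version of which underlies the threshold theorem of Bollobás and Thomason [3]. To our knowledge, the reverse form is new. Its proof uses the random-order idea of the satisfiability coding lemma of Paturi, Pudlák and Zane [12], in the entropic form familiar from Radhakrishnan [13]. Theorem 4.1 also uses a theorem of Yu [15] on order statistics, and a comparison with the binomial distribution in the spirit of Hoeffding [8].

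Section 2 sets up the model, and Section 3 proves the composition law. Section 4 treats the two remedies. Section 5 evaluates our bounds on an example from [14], and Section 6 lists some open questions.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. Powers of vectors are taken entrywise. Relative entropy, in nats, is denoted by $D(\cdot\|\cdot)$, and a number in $[0,1]$ used as its argument stands for a Bernoulli distribution. The sensitive alphabet is $[K]$. Throughout, $2\le\ell\le K$, and
$$d:=K-\ell+1,\qquad T_k(a):=\Pr[\mathrm{Bin}(K,a)\ge k].$$

### 2.2 Anonymity: Formal Definitions

A *scheme* consists of a distribution $P$ on $\mathcal Q\times[K]$, where $\mathcal Q$ is any finite set of quasi-identifiers, a partition of $\mathcal Q$ into classes, and a dataset size $N$. A *cell* is a pair $(c,s)$ of a class and a sensitive value, and $P(c,s)$ is its mass.

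Users have i.i.d. records with distribution $P$. An *overlap pattern* is a fixed list $U_1,\dots,U_t$ of sets of $N$ users each, and the dataset $\mathcal D_j$ consists of the records of $U_j$. In the *minimal pattern*, one user is common to all datasets, as required by [14, Assumption 1], and every other user is *private* to one dataset. Our guarantees hold for all overlap patterns, and our lower bounds use only the minimal pattern.

A cell *survives* the linkage if each of $\mathcal D_1,\dots,\mathcal D_t$ has a record in it. Let
$$F_t(k):=\Pr[\text{some class has fewer than $k$ surviving cells}],\qquad F_t:=F_t(\ell).$$

**Definition 2.1.** A scheme is *$(\ell,\delta)$-diverse* if $F_1\le\delta$. A linkage of $t$ releases is *$(k,\delta')$-diverse* if $F_t(k)\le\delta'$.

Thus every class is tested, and an empty class counts as a failure. This is the event bounded in the proofs of [14, Thms. 4.4 and 4.5], although [14, Def. 2.1] exempts empty classes. The counterexamples of Section 3 work under either convention.

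### 2.3 Problem Formulation

For $k\in[\ell]$ and $\delta\in(0,1)$, define
$$\Delta_N(t,k,\delta):=\sup\{F_t(k):F_1\le\delta\}.$$
The supremum is over all schemes of size $N$ and all overlap patterns, with $\sup\emptyset=0$. This is the least $\delta'$ for which $(\ell,\delta)$-diversity of a scheme of size $N$ implies $(k,\delta')$-diversity of the linkage.

We record two facts for later use. First, if $B_1,\dots,B_t$ are pairwise disjoint sets of cells, then
$$\Pr[\mathcal D_j\text{ has no record in }B_j\text{ for all }j]=\prod_{\text{users }i}\Big(1-\sum_{j:\,i\in U_j}P(B_j)\Big)\le\prod_{j=1}^t(1-P(B_j))^N.\tag{1}$$

Second, the indicators of the events "user $i$ lies in cell $v$" are negatively associated [5, 9]. In particular, if for each class $c$ the event $A_c$ is an increasing function of the indicators of the cells of $c$, then
$$\Pr\Big[\bigcap_cA_c\Big]\le\prod_c\Pr[A_c].\tag{2}$$
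Let $y_c$ be the total mass of the $d$ lightest cells of class $c$, so that $\sum_cy_c\le d/K$. An $\ell$-diverse class has a record in one of these cells. Hence, (2) gives
$$\sum_c(1-y_c)^N\le-\ln(1-F_1).\tag{3}$$

## 3 Worst-Case Degradation of (ℓ,δ)-Diversity Upon Linkage

### 3.1 Large Datasets

The following is our main result.

**Theorem 3.1.** *For all $2\le\ell\le K$, $t\ge1$ and $\delta\in(0,1)$,*
$$\lim_{N\to\infty}\Delta_N(t,\ell,\delta)=1-(1-\delta)^{t^{K-\ell+1}}.$$
*The limit is approached by uniform distributions with classes of equal mass.*

The proof passes through a model with independent cells. A *profile* $\mathbf a=(a_{c,s})$ assigns a number in $[0,1]$ to each cell. Suppose that each cell is occupied independently with probability $a_{c,s}$, and let $G_k(\mathbf a)$ be the probability that every class has at least $k$ occupied cells. Linking $t$ independent copies replaces $\mathbf a$ by $\mathbf a^t$. The next lemma controls the effect of this operation.

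**Lemma 3.2.** *Let $\mathcal E$ be a family of nonempty subsets of a finite set $V$, each of size at most $r$. For $\mathbf a\in[0,1]^V$, let $Z\subseteq V$ contain each $v$ independently with probability $1-a_v$. Let $h(\mathbf a)$ be the probability that $Z$ contains no member of $\mathcal E$. Then, for all real $u\ge1$,*
$$h(\mathbf a)^{u^r}\le h(\mathbf a^u)\le h(\mathbf a)^u.$$

*Proof.* The right inequality is the classical one [2] (see also [1, Ch. 4]). We prove the left one.

By continuity, assume that all $a_v\in(0,1)$. Put $\lambda_v=-\ln a_v$ and $\Lambda(u)=-\ln h(\mathbf a^u)$. Call $Z$ *safe* if it contains no member of $\mathcal E$. Call $v$ *blocked* if some $E\in\mathcal E$ satisfies $v\in E$ and $E\setminus\{v\}\subseteq Z$. A safe set contains no blocked element. Fix $u$, let $\mu$ be the law of $Z$ under $\mathbf a^u$, and let $\nu$ be $\mu$ conditioned on $Z$ being safe.

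The function $h$ is affine in each coordinate, and $\partial h/\partial a_v$ is the probability that $Z\setminus\{v\}$ is safe while $Z\cup\{v\}$ is not. Hence $a_v\,\partial h/\partial a_v$ is the probability that $Z$ is safe and $v$ is blocked. Evaluating this at $\mathbf a^u$ gives
$$\Lambda'(u)=\sum_v\lambda_v\,\nu(v\text{ is blocked}).\tag{4}$$

On the other hand, $\Lambda(u)=D(\nu\|\mu)$. Order $V$, reveal $Z\sim\nu$ one element at a time, and apply the chain rule. This writes $\Lambda(u)$ as the expected sum, over $v$, of nonnegative conditional divergences. Suppose that, for some $E\in\mathcal E$ containing $v$, all of $E\setminus\{v\}$ precedes $v$ and lies in $Z$. Then $v\notin Z$ is forced, so the term of $v$ equals $-\ln a_v^u=u\lambda_v$.

Now take the order to be uniformly random and independent of $Z$. If $v$ is blocked by $E$, then $v$ comes last in $E$ with probability $1/|E|\ge1/r$. By (4),
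$$\Lambda(u)\ge\frac1r\sum_vu\lambda_v\,\nu(v\text{ is blocked})=\frac ur\Lambda'(u).$$
Thus $\Lambda(u)/u^r$ is nonincreasing, and $\Lambda(u)\le u^r\Lambda(1)$. ∎

Taking $\mathcal E$ to consist of all sets of $K-k+1$ cells from one class, we obtain
$$G_k(\mathbf a)^{u^{K-k+1}}\le G_k(\mathbf a^u)\le G_k(\mathbf a)^u,\qquad u\ge1.\tag{5}$$
This inequality also lets us pass to the independent model, with an error that does not depend on the distribution or on the number of classes.

**Lemma 3.3.** *Fix $K$ and $t\ge1$. There is a sequence $\epsilon_N\to0$ with the following property. For every scheme of size $N$ and every $k\in[K]$, the profile $a_{c,s}=1-e^{-NP(c,s)}$ satisfies*
$$1-F_t(k)\ge G_k(\mathbf a^t)-\epsilon_N$$
*for every overlap pattern, and $1-F_t(k)\le G_k(\mathbf a^t)+\epsilon_N$ for the minimal pattern.*

*Proof.* Let $N$ be large. All $o(1)$ terms below depend only on $N$, $K$ and $t$. Put $w=N^{2/3}$, $N_-=N-2^tw$ and $N_+=N+w$. Define $\mathbf a_\pm$ like $\mathbf a$, with $N_\pm$ in place of $N$. Call a cell *heavy* if its mass exceeds $2\ln N/N$, and *light* otherwise. There are at most $N$ heavy cells.

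*Step 1: $G_k(\mathbf a_-^t)\ge G_k(\mathbf a_+^t)-o(1)$.* The function $\psi(z)=-\ln(1-e^{-z})$ satisfies $\psi(z)\ge e^{-z}$, and so
$$-\frac{z\psi'(z)}{\psi(z)}\le\frac{ze^z}{e^z-1}\le1+z.$$
For a light cell of mass $x>0$, we have $N_+x\le4\ln N$. Integration then gives $\psi(N_-x)\le u\,\psi(N_+x)$, where
$$u:=(N_+/N_-)^{1+4\ln N}=1+o(1).$$
Therefore $\mathbf a_-\ge\mathbf a_+^u$ on all light cells.

On heavy cells, the entries of $\mathbf a_-^t$ are at least $1-tN^{-3/2}$. Raising them to $1$ changes $G_k$ by at most $tN^{-1/2}$. By monotonicity and (5),
$$G_k(\mathbf a_-^t)\ge G_k(\mathbf a_+^{tu})-o(1)\ge G_k(\mathbf a_+^t)^{u^K}-o(1).$$
The claim follows, since $y^v\ge y-(v-1)$ for $y\in[0,1]$ and $v\ge1$. As $\mathbf a_-\le\mathbf a\le\mathbf a_+$, both $G_k(\mathbf a_\pm^t)$ are within $o(1)$ of $G_k(\mathbf a^t)$.

*Step 2: the lower bound.* For nonempty $J\subseteq[t]$, let $N_J$ be the number of users who belong to exactly the datasets indexed by $J$. Replace these numbers by independent Poisson variables with means $(N_J-w)_+$. By Chebyshev's inequality, with probability $1-o(1)$ this only deletes users.

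In the new model, the numbers of users of each type $J$ in each cell are independent. Every dataset has mean size at least $N_-$. So cells survive independently, and by Harris's inequality [7], each does so with probability at least its entry in $\mathbf a_-^t$. Hence $1-F_t(k)\ge G_k(\mathbf a_-^t)-o(1)$.

*Step 3: the upper bound.* In the minimal pattern, replace the number of private users of each dataset by an independent Poisson variable with mean $N_+$. With probability $1-o(1)$, this only adds users. Without the common user, the linkage now succeeds with probability $G_k(\mathbf a_+^t)$, and all heavy cells survive with probability $1-o(1)$.

The common user can turn a failure into a success only if exactly one class fails and the user lies in a non-surviving cell of that class. When all heavy cells survive, these cells have total mass at most $2K\ln N/N$. Hence $1-F_t(k)\le G_k(\mathbf a_+^t)+o(1)$. ∎

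*Proof of Theorem 3.1.* If $F_1\le\delta$, then Lemma 3.3 for one release gives $G_\ell(\mathbf a)\ge1-\delta-o(1)$. By Lemma 3.3 and (5),
$$1-F_t\ge G_\ell(\mathbf a)^{t^d}-o(1)\ge(1-\delta)^{t^d}-o(1).$$

For the matching example, fix $0<\xi<-\ln(1-\delta)$. Take $R$ classes, with all cells of mass $1/(RK)$, where $R$ is the largest integer such that
$$R\binom Kde^{-dN/(RK)}\le\xi.$$
The left side increases with $R$. For large $N$, we have $R\ge N^{2/3}$, so replacing $R$ by $R+1$ changes the left side by a factor $1+o(1)$. With $b=e^{-N/(RK)}$, it follows that $R\binom Kdb^d\to\xi$ and $b\to0$.

For $u\in\{1,t\}$, we have $1-T_\ell((1-b)^u)=(1+o(1))\binom Kd(ub)^d$. Thus $G_\ell(\mathbf a^u)\to e^{-\xi u^d}$. By Lemma 3.3, the minimal pattern has
$$F_1\to1-e^{-\xi}<\delta,\qquad F_t\to1-e^{-\xi t^d}.$$
Letting $\xi\uparrow-\ln(1-\delta)$ completes the proof. ∎

**Remark 1.** In this example $Rb^{d+1}\to0$, so with probability $1-o(1)$ no class is empty after linkage.

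**Remark 2.** By Lemma 3.3 and the right inequality in (5), every scheme has $F_t\ge1-(1-F_1)^t-o(1)$ under the minimal pattern. The expression $1-(1-\delta)^t$, familiar from DP, is therefore the *best* case here. It is also the worst case only when $\ell=K$ or $t=1$.

### 3.2 Datasets of Arbitrary Size

For small $\delta$, the limit in Theorem 3.1 is about $t^d\delta$. One might hope for a bound of the form $C(K,t)\,\delta$ that holds for all $N$. The next proposition rules this out.

**Proposition 3.4.** *Let $t,d\ge2$, $\tau=\min\{t,d\}$, $\delta\in(0,1/2]$, and*
$$\gamma=\frac{\tau\ln(1-d/(\tau K))}{\ln(1-d/K)}.$$
*Then $\gamma<1$ and $\sup_N\Delta_N(t,\ell,\delta)\le4\binom Kdt^d\delta^\gamma$. If $\tau$ divides $d$, then also*
$$\sup_N\Delta_N(t,\ell,\delta)\ge\frac{\delta^\gamma}{K\binom Kd}.$$

*Proof.* For $y\in(0,1)$, put $\gamma(y)=\tau\ln(1-y/\tau)/\ln(1-y)$. This is the average of the strictly decreasing function $(1-z)/(1-z/\tau)$ over $[0,y]$, with weight $1/(1-z)$. So $\gamma(y)$ is decreasing and lies in $[1-y,1)$. In particular, $\gamma=\gamma(d/K)<1$.

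Consider a scheme with $F_1\le\delta$, and put $\delta_c=(1-y_c)^N$. By (3), $\sum_c\delta_c\le-\ln(1-\delta)<2\delta$, so each $y_c$ is positive.

If class $c$ fails after linkage, then $d$ of its cells can each be assigned to a dataset that misses it. There are $\binom Kdt^d$ such choices, and each involves at most $\tau$ datasets. By (1) and the AM–GM inequality, each choice occurs with probability at most
$$(1-y_c/\tau)^{\tau N}=\delta_c^{\gamma(y_c)}\le(2\delta)^\gamma\Big(\frac{\delta_c}{2\delta}\Big)^{\gamma(y_c)}\le(2\delta)^\gamma\Big(\frac{\delta_c}{2\delta}+y_c\Big).$$
The last step uses $z^\theta\le\theta z+1-\theta$ for $\theta\in[0,1]$. Summing over the choices and the classes gives the upper bound.

For the lower bound, take a single class with uniform sensitive values. Let $N$ be the least integer with $\binom Kd(1-d/K)^N\le\delta$, so that $F_1\le\delta$. Fix $\tau$ disjoint sets of $d/\tau$ values each. Under the minimal pattern, $\mathcal D_j$ misses the $j$-th set for all $j\le\tau$ with probability
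$$\Big(1-\frac dK\Big)\Big(1-\frac d{\tau K}\Big)^{\tau(N-1)}\ge\frac1K\Big(1-\frac dK\Big)^{\gamma(N-1)}\ge\frac1K\Big(\delta\Big/\binom Kd\Big)^\gamma.$$
On this event, between $1$ and $\ell-1$ cells survive. ∎

## 4 Linkage-Robustness via Slack

The schemes of Section 3 are only just $(\ell,\delta)$-diverse. We now determine how much slack is needed to withstand a linkage.

### 4.1 Slack in the Diversity Parameter

Suppose that diversity $k\le\ell$ is acceptable after linkage. Define
$$\Gamma(k):=1-\inf\Big\{\prod_iT_k(a_i^t):\ \prod_iT_\ell(a_i)\ge1-\delta\Big\},\tag{6}$$
where the infimum is over finite sequences of numbers $a_i\in(0,1)$.

**Theorem 4.1.** *For all $k\in[\ell]$, $t\ge1$ and $\delta\in(0,1)$, we have $\lim_{N\to\infty}\Delta_N(t,k,\delta)=\Gamma(k)$. The limit is approached by distributions in which the sensitive attribute is uniform and independent of the quasi-identifiers.*

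We use the following result of Yu [15, Thm. 2]. Let $H$ be the distribution function of the $d$-th smallest of $K$ independent exponential variables with arbitrary positive rates. Let $H_0$ be the same function when all rates equal $1$. Then $H^{-1}(H_0(y))/y$ is nondecreasing in $y>0$.

**Lemma 4.2.** *Let $\mathbf a\in[0,1]^K$ be the profile of a single class, and let $a\in[0,1]$ satisfy $T_\ell(a)=G_\ell(\mathbf a)$. Then $G_k(\mathbf a^t)\ge T_k(a^t)$ for all $k\in[\ell]$.*

*Proof.* By continuity, assume that $\mathbf a\in(0,1)^K$. With rates $-\ln a_s$, we have $1-H(u)=G_\ell(\mathbf a^u)$ and $1-H_0(y)=T_\ell(e^{-y})$. At $y=-\ln a$, we get $H^{-1}(H_0(y))=1$. Yu's theorem then gives $H^{-1}(H_0(ty))\ge t$, that is,
$$G_\ell(\mathbf a^t)\ge T_\ell(a^t).\tag{7}$$

Let $f$ be the probability mass function of the number of occupied cells under $\mathbf a^t$, and let $g$ be that of $\mathrm{Bin}(K,a^t)$. By Newton's inequalities, $f(j)/\binom Kj$ is log-concave in $j$. Hence so is $f/g$.

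Suppose that $G_k(\mathbf a^t)<T_k(a^t)$ for some $k<\ell$. Then $f>g$ at some point below $k$. By (7), we also have $f<g$ at some point of $[k,\ell)$. Log-concavity now forces $f<g$ on all of $[\ell,K]$, which contradicts (7). ∎

*Proof of Theorem 4.1.* If $F_1\le\delta$, then $G_\ell(\mathbf a)\ge1-\delta-o(1)$ by Lemma 3.3. By the right inequality in (5), there is $u=1+o(1)$, with $u\ge1$ and independent of the scheme, such that $G_\ell(\mathbf a^{1/u})\ge1-\delta$. Applying Lemma 4.2 to each class of $\mathbf a^{1/u}$ gives $G_k(\mathbf a^{t/u})\ge1-\Gamma(k)$. The left inequality in (5) and Lemma 3.3 now yield
$$1-F_t(k)\ge(1-\Gamma(k))^{u^K}-o(1)=1-\Gamma(k)-o(1).$$

Conversely, let $a_1,\dots,a_R$ be feasible in (6). By an arbitrarily small increase of the $a_i$, we may assume that the constraint is strict. Give each cell of class $i$ the mass $-\ln(1-a_i)/N$, and spread the remaining mass evenly over the cells of one further class. By Lemma 3.3, the minimal pattern has
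$$F_1\to1-\prod_iT_\ell(a_i)<\delta,\qquad F_t(k)\to1-\prod_iT_k(a_i^t).\qquad∎$$

We next evaluate this trade-off for large alphabets, with $\ell\approx\alpha K$. For arbitrary $\ell$-diverse datasets, the diversity after linkage can be as low as about $(1-t(1-\alpha))_+K$ [14, Prop. 3.1]. For i.i.d. records, a calculation of expectations suggests $\alpha^tK$. This guess is correct only above a threshold in $\alpha$. Define
$$\beta_t(\alpha):=\sup\big\{\beta\in(0,\alpha^t]:\ D(\beta\|a^t)\ge D(\alpha\|a)\text{ for all }a\in[\alpha,1)\big\},$$
again with $\sup\emptyset=0$.

**Corollary 4.3.** *Fix $t\ge2$, $\delta\in(0,1)$ and $0<\beta<\alpha<1$. Let $\ell=\lceil\alpha K\rceil$ and $K\to\infty$.*

1. *$\Gamma(\lceil\beta K\rceil)$ tends to $0$ if $\beta<\beta_t(\alpha)$, and to $1$ if $\beta>\beta_t(\alpha)$.*
2. *$\beta_t(\alpha)=\alpha^t$ if and only if $t^2\alpha^{t-1}\ge1+\alpha+\dots+\alpha^{t-1}$.*
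3. *If $D(\alpha\|a)>-\ln(1-a^t)$ for some $a\in(\alpha,1)$, then $\Gamma(2)\to1$.*

*For $t=2$, the condition in (2) reads $\alpha\ge1/3$, and the condition in (3) holds for all $\alpha\le1/7$.*

*Proof.* We use the standard bounds
$$\Pr[\mathrm{Bin}(K,a)=j]\ge\frac{e^{-KD(j/K\|a)}}{K+1},\qquad\Pr[\mathrm{Bin}(K,a)\le zK]\le e^{-KD(z\|a)}\quad(z\le a).\tag{8}$$
Put $k=\lceil\beta K\rceil$.

*Part 1, below the threshold.* Let $\beta<\beta_t(\alpha)$, and put $\phi(\alpha',a)=D(\beta\|a^t)-D(\alpha'\|a)$. Since $D(\cdot\|a^t)$ is strictly decreasing on $[0,a^t]$, we have $\phi(\alpha,a)>0$ for all $a\in[\alpha,1)$. Also,
$$\phi(\alpha',a)=(\alpha'-\beta)\ln\frac1{1-a}+O(1)\quad\text{as }a\to1,$$
uniformly in $\alpha'$. By compactness, there is $\eta\in(0,\alpha)$ with $(\alpha-\eta)^t>\beta$ such that $\phi(\alpha',a)\ge\eta$ whenever $|\alpha'-\alpha|\le\eta$ and $a\in[\alpha-\eta,1)$.

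For large $K$, every feasible sequence in (6) has all $a_i\ge\alpha-\eta$, by the law of large numbers. Applying (8) with $\alpha'=(\ell-1)/K$ gives
$$\sum_i\big(1-T_k(a_i^t)\big)\le(K+1)e^{-\eta K}\sum_i\big(1-T_\ell(a_i)\big)\le(K+1)e^{-\eta K}\ln\frac1{1-\delta}.$$
Hence $\Gamma(k)\to0$.

*Part 1, above the threshold.* Let $\beta>\beta_t(\alpha)$. If $\beta>\alpha^t$, take a single $a\in(\alpha,\beta^{1/t})$, for which $T_\ell(a)\to1$ and $T_k(a^t)\to0$. Otherwise, there are $a\in(\alpha,1)$ and $\rho$ with
$$D(\beta\|a^t)<\rho<D(\alpha\|a).$$
Take $R=\lceil e^{\rho K}\rceil$ copies of $a$. By (8), $R(1-T_\ell(a))\to0$ and $R(1-T_k(a^t))\to\infty$. So $\Gamma(k)\to1$.

*Part 2.* By continuity, $\beta_t(\alpha)=\alpha^t$ exactly when $g(a):=D(\alpha^t\|a^t)-D(\alpha\|a)$ is nonnegative on $[\alpha,1)$. We have $g(\alpha)=0$ and
$$g'(a)=\frac{a-\alpha}{a(1-a^t)}\sum_{i=0}^{t-1}\big(t\alpha^{t-1-i}-1\big)a^i.$$
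The coefficients of the sum increase with $i$. If the first nonnegative one has index $m$, then the sum divided by $a^m$ is nondecreasing in $a$. So if the sum is nonnegative at $a=\alpha$, then $g\ge0$ on $[\alpha,1)$. If it is negative there, then $g<0$ just to the right of $\alpha$. The value of the sum at $a=\alpha$ is $t^2\alpha^{t-1}-\sum_{i<t}\alpha^i$.

*Part 3.* Since $D(0\|a^t)=-\ln(1-a^t)$, the construction with $R$ copies of $a$ applies with $\beta=0$ and $k=2$. For $t=2$ and $\alpha\le1/7$, take $a=5/8$ and note that
$$D(\alpha\|5/8)\ge D(1/7\|5/8)>0.497>\ln(64/39).\qquad∎$$

**Remark 3.** The examples that fall below $\alpha^tK$ use a number of classes exponential in $K$.

### 4.2 Slack in the Number of Samples

We now keep the diversity at $\ell$ and ask which schemes satisfy $F_t\le t\delta$ for all $t$, as in [14, Thm. 4.5].

Fix a scheme. Rank the cells of each class $c$ by mass, as $x_{c,1}\ge\dots\ge x_{c,K}$, and let $b_{c,i}=(1-x_{c,i})^N$. Define
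$$\Psi(\theta):=\sum_c\prod_{i=\ell}^K\min\Big\{1,\frac{b_{c,i}}\theta\Big\},\qquad\theta^*:=\max\{\theta\in(0,1]:\Psi(\theta)\ge1\}.$$
The function $\Psi$ is continuous and nonincreasing. Since $\ell\ge2$, we have $b_{c,\ell}>0$, and the term of class $c$ equals $1$ at $\theta=b_{c,\ell}$. So $\theta^*$ exists, and $\theta^*\ge b_{c,\ell}$ for all $c$.

**Theorem 4.4.** *Every scheme, of any size $N$, has the following properties.*

1. *$F_t\le K^2\,t\theta^*$ for all $t$ and all overlap patterns.*
2. *$F_t\ge t\theta^*/(3K^3)$ for some $t$, under the minimal pattern.*

*Proof.* Write $m_{c,i}=\min\{1,b_{c,i}/\theta^*\}$, which is nondecreasing in $i$, and $\Psi_c=\prod_{i\ge\ell}m_{c,i}$.

*Part 1.* Put $\omega=t\theta^*$. If $\ell d\omega\ge1$, the claim is trivial. Otherwise $\theta^*\le\omega<1$, and hence $\sum_c\Psi_c=\Psi(\theta^*)=1$.

Fix a class $c$ and a set $B$ of $d$ ranks. The probability that none of these cells survives is at most $\prod_{i\in B}\min\{1,tb_{c,i}\}$. To see this, keep only the cells with $tb_{c,i}<1$, assign each to a dataset that misses it, and sum (1) over the assignments.

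Each factor of this product is at most $m_{c,i}$. For $i\le\ell$, it is at most $\omega m_{c,i}$, since $b_{c,i}\le\theta^*$. So the product is at most $\omega^j\Psi_c$, where $j=|B\cap[\ell]|\ge1$. The number of sets $B$ with a given $j$ is $\binom\ell j\binom{d-1}{j-1}\le\ell^jd^{j-1}/j!$. Therefore
$$F_t\le\ell\omega\sum_{j\ge1}\frac{(\ell d\omega)^{j-1}}{j!}\le2\ell\omega\le K^2\omega.$$

*Part 2.* Let $r=\lceil d/\theta^*\rceil$ and $t=dr$, so that $t\theta^*\le K^2$. Split the datasets into $d$ groups of size $r$, indexed by the ranks $i=\ell,\dots,K$. Let $E_c$ be the event that, for each such $i$, some dataset in group $i$ has no private record in the cell of rank $i$ of class $c$. The private records of distinct datasets are independent, and $1-e^{-dz}\ge(1-e^{-d})\min\{1,z\}$ for $z\ge0$. Thus
$$\Pr[E_c]\ge\prod_{i\ge\ell}\big(1-e^{-rb_{c,i}}\big)\ge(1-e^{-d})^d\,\Psi_c\ge\Psi_c/2.$$
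By (2), applied to the complements, some $E_c$ occurs with probability at least $1-e^{-1/2}>1/3$. Independently, the common user avoids the $d$ lightest cells of every class with probability at least $1-d/K\ge1/K$. If both events occur, the linkage fails. Hence $F_t\ge1/(3K)\ge t\theta^*/(3K^3)$. ∎

We now specialize to product distributions, the case for which [14] gives explicit utility bounds. Fix a distribution $P_S$ on $[K]$ with masses $p_1\ge\dots\ge p_K>0$. Consider schemes with $R$ classes and $P=P_{\mathbf Q}\cdot P_S$, where $P_{\mathbf Q}$ is arbitrary. Let $N^*(R,\delta)$ be the least size of such a scheme that has $F_t\le t\delta$ for all $t$ and all overlap patterns.

**Corollary 4.5.** *For $R\ge2$, let $n=n(R,\delta)$ be the solution of*
$$\sum_{i=\ell}^K\Big(np_i-\ln\frac1\delta\Big)_+=\ln R.\tag{9}$$
*For fixed $P_S$ and $\ell$, we have $N^*(R,\delta)=(1+o(1))Rn$ as $R\to\infty$, uniformly in $\delta\in(0,1/2]$. This size is achieved by classes of equal mass.*

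*Proof.* Let $W(n)$ denote the left side of (9). The function $W$ is convex, with $W(0)=0$ and $W(z)\le z$. In particular, $n\ge\ln R\to\infty$.

*Achievability.* Take classes of equal mass and $N=\lceil R(n+C)\rceil$, where $C=(1+2\ln K)/p_K$. Then $b_{c,i}\le e^{-np_i}/(eK^2)$. Since $np_\ell>\ln(1/\delta)$, we get
$$\Psi(\delta/K^2)\le Re^{-W(n)-1}<1.$$
So $\theta^*<\delta/K^2$, and Theorem 4.4 gives $F_t\le t\delta$.

*Converse.* Consider any scheme with the guarantee. Fix $\eta\in(0,1)$ and put $z=(1+2\eta)N/R$. At least $\eta R/2$ classes have mass at most $(1+\eta)/R$. For large $R$, these classes satisfy
$$b_{c,i}\ge e^{-zp_i},\qquad(1-y_c)^N\ge e^{-z(p_\ell+\dots+p_K)}.$$
We claim that
$$\frac{\eta R}2\,(4K^3)^{-d}\,e^{-W(z)}<1.\tag{10}$$
If $4K^3\delta\le1$, then Theorem 4.4 gives $\theta^*\le3K^3\delta$. So $\Psi(4K^3\delta)<1$, which implies (10). If $4K^3\delta>1$, then $z(p_\ell+\dots+p_K)\le W(z)+d\ln(4K^3)$, and (10) follows from (3) and $F_1\le1/2$.

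By (10), $W(z)\ge(1-o(1))W(n)$. Convexity gives $W(z)\le(z/n)W(n)$ for $z\le n$, so $z\ge(1-o(1))n$. Since $\eta$ was arbitrary, the result follows. ∎

**Remark 4.** With $R$ classes of equal mass and $p=p_\ell/R$, the mechanism of [14] uses $(1+o(1))R\ln(R/\delta)/p_\ell$ records. This is what (9) gives if only the term $i=\ell$ is kept. Its dataset size is therefore asymptotically optimal when $\ln(1/\delta)/\ln R\to\infty$. For fixed $\delta$, it can be reduced by the factor $(p_\ell+\dots+p_K)/p_\ell$, and asymptotically by no more. For uniform $P_S$, this factor is $K-\ell+1$. Our saving uses the independence of distinct users across datasets, which the union bound in [14] does not need.

## 5 Numerical Results

We consider a medical-records example from [14, Sec. 5], with $K=50$ equally likely diseases, $\ell=10$, $\delta=0.01$ and $p=2\times10^{-4}$. We take the disease to be independent of the quasi-identifiers and use $R=100$ classes of equal mass. There are then $5000$ cells, each of mass $p$, and $d=41$. The entries below are bounds, not simulations.

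| Dataset size $N$ | Conclusion |
|---|---|
| $3{,}200$ | $F_1<0.01$, but $F_3>0.99$ under the minimal pattern |
| $20{,}000$ | $F_t\le t\delta$ fails at $t=95$ under the minimal pattern |
| $26{,}300$ | $F_t\le t\delta$ for all $t$ and all overlap patterns |
| about $65{,}600$ | size prescribed by the mechanism of [14] |

The Chernoff bound holds for negatively associated variables [5]. At $N=3200$, it gives
$$F_1\le100\,e^{-50D(0.18\,\|\,1-e^{-0.64})}<0.01.$$

For the lower bounds, let $X$ count the cells that survive on private records alone. Its mean is $5000\pi$, where $\pi=(1-(1-p)^{N-1})^t$. By negative association, its variance is at most $5000\pi(1-\pi)$. The common user adds at most one surviving cell, so a $10$-diverse linkage needs $X\ge999$. We have $\pi<0.106$ for $(N,t)=(3200,3)$, and $\pi<0.173$ for $(N,t)=(20000,95)$. Chebyshev's inequality gives $F_3>0.99$ and $F_{95}>0.96$, respectively.

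For the third row, (1) gives $F_t\le100\binom{50}9(te^{-Np})^{41}$. At $N=26300$, this is at most $(t\delta)^{41}$, which is at most $t\delta$ whenever $t\delta\le1$.

## 6 Conclusions

For i.i.d. records and common, sample-independent classes, linear composition is not a consequence of $(\ell,\delta)$-diversity when $\ell<K$. For large datasets, the definition alone gives exactly $1-(1-\delta)^{t^{K-\ell+1}}$. Linear composition is governed instead by the quantity $\theta^*$, which a central agency can compute from the distribution. For product distributions and many classes, this quantity determines the least dataset size asymptotically.

It would be interesting to find $\Delta_N$ exactly for finite $N$, and the optimal exponent in Proposition 3.4 when $\tau$ does not divide $d$. Another question is the corresponding law for entropy $\ell$-diversity. That notion is not monotone under adding records, so Lemma 3.2 does not apply to it.

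## References

[1] R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[2] Z. W. Birnbaum, J. D. Esary, and A. W. Marshall. A stochastic characterization of wear-out for components and systems. *Ann. Math. Statist.* 37, 1966.

[3] B. Bollobás and A. Thomason. Threshold functions. *Combinatorica* 7, 1987.

[4] A. Cohen. Attacks on deidentification's defenses. *USENIX Security*, 2022. arXiv:2202.13470.

[5] D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms* 13, 1998.

[6] S. R. Ganta, S. P. Kasiviswanathan, and A. Smith. Composition attacks and auxiliary information in data privacy. *KDD*, 2008. arXiv:0803.0032.

[7] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[8] W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27, 1956.

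[9] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11, 1983.

[10] P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. *IEEE Trans. Inform. Theory* 63, 2017.

[11] A. Machanavajjhala, D. Kifer, J. Gehrke, and M. Venkitasubramaniam. ℓ-diversity: Privacy beyond k-anonymity. *ACM Trans. Knowl. Discov. Data* 1, 2007.

[12] R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. *FOCS*, 1997.

[13] J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A* 77, 1997.

[14] V. A. Rameshwar and A. Tandon. (ℓ,δ)-Diversity: Linkage-robustness via a composition theorem. arXiv:2506.18405, 2025.

[15] Y. Yu. On stochastic comparisons of order statistics from heterogeneous exponential samples. *Probab. Engrg. Inform. Sci.* 35, 2021. arXiv:1607.06564.
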